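\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{One symmetry suffices: Weak condition numbers of singular\\ matrix polynomials at simple eigenvalues in the ground field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lotz and Noferini determined the distribution of the sensitivity of a simple eigenvalue of a square, possibly singular, matrix polynomial under uniformly random perturbations. From it they deduced the stochastic condition number and bounds on the weak condition numbers. We give a short, self-contained proof of these results, for complex data and for real data with a real eigenvalue. The sensitivity is a quotient of coordinates of two unit vectors, and one symmetry of the space of perturbations shows that these coordinates are independent. No random matrix theory is needed, and the resulting bounds are slightly stronger. An example shows that the original statement for real data is false if the eigenvalue is allowed to be non-real.
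\end{abstract}

\section{Introduction}
An infinite condition number says that some perturbations of the input are very harmful. It does not say how many of them are. Consider the singular pencil
\begin{equation}\label{eq:example}
P(x)=\begin{bmatrix}x&0\\0&0\end{bmatrix},
\qquad\text{and a pencil $E(x)$ with}\qquad
E(0)=\begin{bmatrix}a&b\\c&e\end{bmatrix},\quad e\neq0 .
\end{equation}
When $P$ is replaced by $P+\epsilon E$, the simple eigenvalue $0$ moves to $-\epsilon(ae-bc)/e+O(\epsilon^2)$. Its speed is unbounded as $E$ ranges over the unit sphere, and over the real numbers even the average speed is infinite. Yet the speed is moderate for most $E$. Lotz and Noferini~\cite{LN} introduced \emph{weak condition numbers} to quantify this, and used them to explain why the QZ algorithm often succeeds on singular problems.

Where does the distribution of the speed come from? Write
\[
\frac{ae-bc}{e}=\frac{aw_1+bw_2}{w_1},\qquad
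w=\frac{1}{\sqrt{|c|^2+|e|^2}}\begin{bmatrix}e\\-c\end{bmatrix}.
\]
The second row of $E(0)$ selects a null vector $w$, and the first row is applied to it. We can rotate the second row without touching the first, so the direction of $w$ is uniform and independent of the first row. Hence the speed is the modulus of a quotient of coordinates of two independent random unit vectors. The point of this paper is that the same argument works for every size, degree and rank.

We work over $\F\in\{\R,\C\}$, with a simple eigenvalue $\lambda\in\F$ and perturbations uniformly distributed on the unit sphere. The proof has three steps:
\begin{enumerate}
\item the first order change of $\lambda$ is given by the usual formula for regular problems, evaluated at an eigenvector $w$ that the perturbation selects (Proposition~\ref{prop:first});
\item the rotation above gives the exact distribution of the sensitivity (Theorem~\ref{thm:law}, which is \cite[Theorem 4.1]{LN});
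\item an estimate for one coordinate of a random unit vector gives the main results \cite[Theorems 5.1 and 5.2]{LN}, in slightly stronger form (Theorems~\ref{thm:complex} and~\ref{thm:real}).
\end{enumerate}

The assumption $\lambda\in\F$ is automatic over $\C$. Over $\R$ it is missing from the statements in~\cite{LN}, but their proofs need it, as Kressner and \v{S}ain Glibi\'c pointed out \cite[Remark 2.6]{KS}. Example~\ref{ex:nonreal} shows that the distribution formula and the values of the worst-case and stochastic condition numbers are false without it. We neither prove nor refute the upper bounds on the weak condition numbers for real perturbations of a non-real eigenvalue.

\subsection{Related work}
The proof in~\cite{LN} starts from a quotient of determinants, quoted from De Ter\'an and Dopico~\cite{DD}. It passes to Gaussian perturbations, converts the quotient into an entry of an inverse matrix, and invokes the joint distribution of the QR factors of a Gaussian matrix. It then returns to the sphere by locating an entry of the triangular factor inside the norm of the perturbation. The condition bounds use two more lemmas, one on ratios of beta variables, proved by multiple integration, and one on truncated expectations. The account in \cite[\S2.1]{KS} follows the same route, and we know of no other proof; see \cite[\S14.4.1]{EKN} for a recent discussion of the result. None of these steps is needed here. We use only the Smith form, the implicit function theorem and the distribution of coordinates on a sphere.

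Several of our ingredients have precedents. Proposition~\ref{prop:first} is a form of the eigenvalue and eigenvector expansions of~\cite{DD}, which extend those of~\cite{DDM} for pencils and of~\cite{Tisseur} for regular polynomials. We include a proof, whose first half is the Smith form argument of~\cite{DDM,DD} for a simple eigenvalue. That the limiting eigenvector is uniformly distributed is observed in \cite[\S6.2]{LN}, after the main theorems and for another purpose. Kressner and Plestenjak \cite[\S4]{KP} study eigenvectors selected by random linear constraints, and the associated beta variables, for rank-completing methods. Testing one row of a random matrix against a normal vector to the other rows is a standard device; see, for example, \cite{SST}. Our contribution is to organize the proof around the selected eigenvector and to obtain the required independence directly on the sphere.

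\subsection{Organization of the paper}
Section~\ref{sec:cond} recalls the condition numbers. Sections~\ref{sec:eig}, \ref{sec:prob} and~\ref{sec:main} carry out the three steps above, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} reconciles two definitions of the stochastic condition number. References to numbered results of~\cite{LN} follow the arXiv version.

\section{Notions of conditioning}\label{sec:cond}
Let $f$ be a complex-valued function defined near a point $P$ of a finite-dimensional inner product space over $\F$. The following notions are taken from \cite[\S2]{LN}.

\begin{definition}[Directional sensitivity and worst-case condition number]
We set
\[
\sigma_E=\lim_{\epsilon\to0^+}\frac{|f(P+\epsilon E)-f(P)|}{\epsilon\|E\|},
\qquad
\kappa=\lim_{\epsilon\to0^+}\ \sup_{0<\|E\|\le1}\frac{|f(P+\epsilon E)-f(P)|}{\epsilon\|E\|}.
\]
\end{definition}

Clearly $\kappa\ge\sigma_E$ whenever $\sigma_E$ exists, and $\kappa=\max_E\sigma_E$ if $f$ is differentiable at $P$.

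\begin{definition}[Stochastic and weak condition numbers]
Let $E$ be uniformly distributed on the unit sphere, and let $0<\delta<1$. The stochastic, weak worst-case and weak stochastic condition numbers are
\[
\kappa_s=\Expect[\sigma_E],\qquad
\kappa_w(\delta)=\inf\{t:\Prob\{\sigma_E<t\}\ge1-\delta\},\qquad
\kappa_{ws}(\delta)=\Expect[\sigma_E\mid\sigma_E\le\kappa_w(\delta)].
\]
\end{definition}

In~\cite{LN}, $\kappa_s$ is introduced with the limit in $\epsilon$ outside the expectation and is then identified with $\Expect[\sigma_E]$. Appendix~\ref{app} justifies this interchange for the eigenvalue problem.

\section{Simple eigenvalues and their directional sensitivity}\label{sec:eig}
Let $\F_d^{n\times n}[x]$ be the space of $n\times n$ matrix polynomials of degree at most $d\geq1$, with the Euclidean norm of the coefficients. Its dimension is $N=n^2(d+1)$. Fix $P$ in this space, of rank $r\ge1$ over $\F(x)$, and put $k=n-r$. The Smith form of $P$ is
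\begin{equation}\label{eq:smith}
L(x)P(x)R(x)=\diag(h_1(x),\dots,h_r(x),0,\dots,0),
\end{equation}
where $L,R\in\F[x]^{n\times n}$ have nonzero constant determinants and $h_1\mid h_2\mid\cdots\mid h_r$. A \emph{simple eigenvalue} of $P$ is a simple root of $h_1\cdots h_r$, and is therefore a root of $h_r$ only. We fix a simple eigenvalue $\lambda\in\F$.

\subsection{Eigenvectors}
By~\eqref{eq:smith}, the last $k+1$ columns of $R(\lambda)$ are a basis of $K=\ker P(\lambda)\subseteq\F^n$. Choose an orthonormal basis $[V\ v]$ of $K$ such that $V$ has the same span as the last $k$ columns. In the same way, the columns of $L(\lambda)^*$ give an orthonormal basis $[U\ u]$ of $\ker P(\lambda)^*$. The vectors $u$ and $v$ are the normalized eigenvectors of \cite[\S3.1]{LN}.

Differentiating~\eqref{eq:smith} shows that the trailing block of order $k+1$ of $L(\lambda)P'(\lambda)R(\lambda)$ is $\diag(h_r'(\lambda),0,\dots,0)$, since the terms containing $L'$ and $R'$ vanish on that block. Hence $u^*P'(\lambda)v\ne0$, and
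\begin{equation}\label{eq:rankone}
U^*P'(\lambda)z=0,\qquad u^*P'(\lambda)z=(u^*P'(\lambda)v)(v^*z)
\qquad\text{whenever }P(\lambda)z=0 .
\end{equation}
As in~\cite{LN}, the results are expressed in terms of
\[
\gamma_P=\frac{|u^*P'(\lambda)v|}{\omega},\qquad\text{where}\quad
\omega=\Big(\sum_{j=0}^d|\lambda|^{2j}\Big)^{1/2}.
\]
The role of $\omega$ is that, for each unit vector $z\in\F^n$, the linear functional
\[
\varphi_z\colon\F_d^{n\times n}[x]\to\F,\qquad\varphi_z(E)=u^*E(\lambda)z/\omega,
\]
has norm one. Indeed, its coefficients are the numbers $\lambda^j\overline{u_a}z_b/\omega$.

\subsection{The eigenvector selected by a perturbation}
Call $E\ne0$ \emph{admissible} if $U^*E(\lambda)V$ is invertible. Almost every $E$ is admissible, and for $k=0$ the condition is empty. For admissible $E$, the conditions
\begin{equation}\label{eq:w}
w\in K,\qquad U^*E(\lambda)w=0,\qquad\|w\|=1
\end{equation}
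determine $w$ up to a scalar of modulus one, and $v^*w\ne0$.

\begin{proposition}\label{prop:first}
Let $E$ be admissible. For small $\epsilon\ne0$, the polynomial $P+\epsilon E$ is regular and has exactly one eigenvalue $\lambda(\epsilon)$ near $\lambda$, and
\[
\lambda(\epsilon)=\lambda-\frac{u^*E(\lambda)w}{u^*P'(\lambda)w}\,\epsilon+O(\epsilon^2).
\]
\end{proposition}

\begin{proof}
The last $k$ rows of $L(P+\epsilon E)R$ are divisible by $\epsilon$. Dividing them by $\epsilon$ shows that $p(x,\epsilon)=\epsilon^{-k}\det(L(P+\epsilon E)R)$ is a polynomial, with
\begin{equation}\label{eq:p}
p(x,0)=h_1(x)\cdots h_r(x)\det B(x),
\end{equation}
where $B$ is the trailing $k\times k$ block of $LER$. Up to fixed invertible factors, $B(\lambda)$ is $U^*E(\lambda)V$. So $\lambda$ is a simple root of $p(x,0)$, and the implicit function theorem gives a unique nearby root $\lambda(\epsilon)=\lambda+\mu\epsilon+O(\epsilon^2)$ of $p(x,\epsilon)$.

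To find $\mu$, take unit null vectors $z_\epsilon$ of $(P+\epsilon E)(\lambda(\epsilon))$. Along a sequence $\epsilon\to0$ they converge to a unit vector $z$ with $P(\lambda)z=0$. If $y^*P(\lambda)=0$, then
\[
0=\epsilon^{-1}y^*(P+\epsilon E)(\lambda(\epsilon))\,z_\epsilon
\ \longrightarrow\ \mu\,y^*P'(\lambda)z+y^*E(\lambda)z .
\]
Taking for $y$ the columns of $U$ and using~\eqref{eq:rankone}, we get $U^*E(\lambda)z=0$, so $z$ is a multiple of $w$. Taking $y=u$ gives $\mu$.
\end{proof}

The condition numbers of $\lambda$ are those of a map $f$ with $f(P)=\lambda$ and $f(P+\epsilon E)=\lambda(\epsilon)$ for admissible $E$ and small $\epsilon$. If $r=n$, we take for $f$ the differentiable continuation of the simple root $\lambda$ of $\det P$. If $r<n$, the remaining values of $f$ will play no role. Proposition~\ref{prop:first} and~\eqref{eq:rankone} give, for admissible $E$ of norm one,
\begin{equation}\label{eq:sigma}
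\gamma_P\,\sigma_E=\frac{|\varphi_w(E)|}{|v^*w|}.
\end{equation}

\section{The distribution of the directional sensitivity}\label{sec:prob}
From now on $E$ is uniformly distributed on the unit sphere of $\F_d^{n\times n}[x]$, and $\beta=\dim_\R\F$. Let $Z_m$ denote the squared modulus of one coordinate of a uniform unit vector in $\F^m$. By invariance, any linear functional of norm one can serve as the coordinate. We have $Z_1=1$, and for $m\ge2$ the variable $Z_m$ has the beta distribution with parameters $\beta/2$ and $\beta(m-1)/2$.

\begin{theorem}\label{thm:law}
Let $P\in\F_d^{n\times n}[x]$ have rank $r$ and a simple eigenvalue $\lambda\in\F$. Then $\gamma_P^2\sigma_E^2$ is distributed as $Z_N/Z_{n-r+1}$, with independent numerator and denominator.
\end{theorem}

\begin{corollary}\label{cor:tail}
If in addition $r<n$, then for every $t>0$,
\[
\Prob\{\sigma_E\ge t\}\le\left(\frac{1}{\gamma_Pt}\sqrt{\frac{n-r}{N}}\right)^{\beta}.
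\]
\end{corollary}

We first collect the facts about $Z_m$ that are needed for the corollary and for Section~\ref{sec:main}. The proof of the theorem does not use them.

\subsection{Preliminaries on one coordinate of a unit vector}\label{sub:prelim}
By symmetry, $\Expect[Z_m]=1/m$. The beta integral gives
\begin{equation}\label{eq:moments}
\Expect[Z_m^q]=\frac{\Gamma(\beta/2+q)\,\Gamma(\beta m/2)}{\Gamma(\beta/2)\,\Gamma(\beta m/2+q)}\qquad(q>-\beta/2),
\end{equation}
and it diverges if $q=-\beta/2$ and $m\ge2$. We also have
\begin{equation}\label{eq:small}
\Prob\{Z_{k+1}\le s^2\}\le(\sqrt{k}\,s)^\beta\qquad(k\ge1,\ s\ge0).
\end{equation}
To check this we may assume $s\le1$. Over $\C$ the probability is $1-(1-s^2)^k\le ks^2$. Over $\R$ with $k=1$ it is $\frac2\pi\arcsin s\le s$. Over $\R$ with $k\ge2$, the density of $Z_{k+1}^{1/2}$ on $[0,1]$ is $c_k(1-y^2)^{k/2-1}\le c_k$, where $c_k$ is a normalizing constant. Its mean $c_k/k$ is at most $\Expect[Z_{k+1}]^{1/2}\le k^{-1/2}$, so $c_k\le\sqrt k$.

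\subsection{Proofs of Theorem~\ref{thm:law} and Corollary~\ref{cor:tail}}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Let $Q$ be a linear isometry of $\F^n$ with $QK=K$. The map
\begin{equation}\label{eq:symmetry}
E\ \longmapsto\ uu^*E+(I-uu^*)EQ
\end{equation}
is a linear isometry, so it preserves the distribution of $E$. It fixes the row $u^*E$ and replaces $U^*E$ by $U^*EQ$. By~\eqref{eq:w}, it therefore replaces the line $\F w$ by $\F Q^*w$. Averaging over $Q$ shows that \emph{$\F w$ is a uniformly distributed line in $K$, independent of $u^*E$}. In particular, $|v^*w|^2$ is distributed as $Z_{k+1}$.

For each fixed unit vector $z$, the variable $|\varphi_z(E)|^2$ depends only on $u^*E$ and is distributed as $Z_N$. By the independence just shown, the conditional distribution of $|\varphi_w(E)|^2$ given $\F w$ is thus that of $Z_N$, whatever the line. The theorem follows from~\eqref{eq:sigma}.
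\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
Condition on $Z_N$, and apply~\eqref{eq:small} and then Jensen's inequality:
\[
\Prob\{\sigma_E\ge t\}=\Prob\Big\{Z_{k+1}\le\frac{Z_N}{\gamma_P^2t^2}\Big\}
\le\frac{k^{\beta/2}\,\Expect[Z_N^{\beta/2}]}{(\gamma_Pt)^\beta}
\le\frac{(k/N)^{\beta/2}}{(\gamma_Pt)^\beta}.\qedhere
\]
\end{proof}

\begin{remark}
Over $\C$ this is the tail bound of \cite[Corollary 4.2]{LN}. Over $\R$ the bound stated there equals $c_k\Expect[Z_N^{1/2}]/(\gamma_Pt)$. For $k\ge2$ the proof above gives it, if these two constants are left unestimated. For $k=1$ that bound is slightly too small, because $c_1=2/\pi$ and $\arcsin s>s$ on $(0,1]$. Corollary~\ref{cor:tail} covers this case as well.
\end{remark}

\section{Weak condition numbers of simple eigenvalues}\label{sec:main}
We can now read off the condition numbers, first for complex and then for real perturbations.

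\begin{theorem}\label{thm:complex}
Let $P\in\C_d^{n\times n}[x]$ have rank $r$ and a simple eigenvalue $\lambda\in\C$. With respect to complex perturbations:
\begin{itemize}
\item $\kappa=\infty$ if $r<n$, and $\kappa=1/\gamma_P$ if $r=n$;
\item the stochastic condition number is
\[
\kappa_s=\frac1{\gamma_P}\,\frac\pi2\,\frac{\Gamma(N)\,\Gamma(n-r+1)}{\Gamma(N+1/2)\,\Gamma(n-r+1/2)};
\]
\item if $r<n$ and $0<\delta<1$, then
\[
\kappa_w(\delta)\le\frac1{\gamma_P}\sqrt{\frac{n-r}{\delta N}}.
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:real}
Let $P\in\R_d^{n\times n}[x]$ have rank $r$ and a simple eigenvalue $\lambda\in\R$. With respect to real perturbations:
\begin{itemize}
\item $\kappa=\infty$ if $r<n$, and $\kappa=1/\gamma_P$ if $r=n$;
\item $\kappa_s=\infty$ if $r<n$, while for $r=n$,
\[
\kappa_s=\frac1{\gamma_P}\,\frac{\Gamma(N/2)}{\sqrt\pi\,\Gamma((N+1)/2)};
\]
\item if $r<n$ and $0<\delta<1$, then
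\[
\kappa_w(\delta)\le\frac1{\gamma_P}\sqrt{\frac{n-r}{N}}\,\frac1\delta,
\qquad
\kappa_{ws}(\delta)\le\frac1{\gamma_P}\sqrt{\frac{n-r}{N}}\,\frac{\log(1/\delta)}{1-\delta}.
\]
\end{itemize}
\end{theorem}

The values of $\kappa$ and $\kappa_s$ are those of \cite[Theorems 5.1 and 5.2]{LN}. With $C=\sqrt{(n-r)/N}$, the bounds stated there are
\[
\kappa_w(\delta)\le\frac{\max\{1,C\delta^{-1/\beta}\}}{\gamma_P}
\qquad\text{and, for $\F=\R$ and $\delta<C$,}\qquad
\kappa_{ws}(\delta)\le\frac{1+C\log(C/\delta)}{\gamma_P(1-\delta)}.
\]
Both follow from the bounds above, the second because $C\log(1/C)\le1/e<1$. For the pencil~\eqref{eq:example} we have $\gamma_P=1$ and $N=8$. Over $\R$ its mean sensitivity is thus infinite, while its median sensitivity is at most $1/\sqrt2$.

\begin{proof}[Proof of Theorems~\ref{thm:complex} and~\ref{thm:real}]
If $r<n$, then $\sigma_E$ is unbounded by Theorem~\ref{thm:law}, so $\kappa=\infty$. If $r=n$, then $f$ is differentiable and~\eqref{eq:sigma} reads $\gamma_P\sigma_E=|\varphi_v(E)|$. The maximum of this on the sphere is $1$, so $\kappa=1/\gamma_P$.

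By Theorem~\ref{thm:law}, $\gamma_P\kappa_s=\Expect[Z_N^{1/2}]\,\Expect[Z_{k+1}^{-1/2}]$. Over $\C$, formula~\eqref{eq:moments} gives for the two factors
\[
\frac{\sqrt\pi\,\Gamma(N)}{2\,\Gamma(N+1/2)}\qquad\text{and}\qquad\frac{\sqrt\pi\,\Gamma(k+1)}{\Gamma(k+1/2)}.
\]
Over $\R$, the first factor is $\Gamma(N/2)/(\sqrt\pi\,\Gamma((N+1)/2))$. The second is $1$ if $k=0$ and infinite otherwise.

Now let $r<n$. Corollary~\ref{cor:tail} with $t=C\delta^{-1/\beta}/\gamma_P$ gives $\Prob\{\sigma_E\geq t\}\le\delta$, and hence $\kappa_w(\delta)\le t$. Finally, $\kappa_w(\eta)$ is the $(1-\eta)$-quantile of $\sigma_E$, so it has the distribution of $\sigma_E$ when $\eta$ is uniform on $(0,1)$. It is strictly decreasing in $\eta$, because $\sigma_E$ has no atoms. Over $\R$ we conclude that
\[
\kappa_{ws}(\delta)=\frac1{1-\delta}\int_\delta^1\kappa_w(\eta)\,\mathrm{d}\eta
\le\frac{C}{\gamma_P(1-\delta)}\int_\delta^1\frac{\mathrm{d}\eta}{\eta}
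=\frac{C\log(1/\delta)}{\gamma_P(1-\delta)}.\qedhere
\]
\end{proof}

\begin{example}\label{ex:nonreal}
Theorems~\ref{thm:law} and~\ref{thm:real} do not extend to real perturbations of a non-real eigenvalue. Take $d=2$ and $\lambda=i$. Let $E=E_0+E_1x+E_2x^2$ be real and of norm one, and apply Proposition~\ref{prop:first} over $\C$. Note that $E(i)=(E_0-E_2)+iE_1$.

For the scalar polynomial $P=x^2+1$ we get $\sigma_E=|E(i)|/2$. Thus $\kappa=\sqrt2/2$, whereas $1/\gamma_P=\sqrt3/2$.

For the singular polynomial $P=\diag(x^2+1,0)$, write $E(i)=\left[\begin{smallmatrix}a&b\\c&e\end{smallmatrix}\right]$. Then $\sigma_E=|ae-bc|/(2|e|)$, and the numerator is bounded. The pair $(\operatorname{Re}e/\sqrt2,\operatorname{Im}e)$ consists of two orthonormal coordinates of a uniform unit vector in $\R^{12}$, so $e$ has a bounded density in the plane. Hence $\Expect[1/|e|]<\infty$, and $\kappa_s$ is finite although $r<n$.
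\end{example}

\section{Conclusions and outlook}\label{sec:concl}
To first order, a simple eigenvalue of a singular matrix polynomial responds to an admissible perturbation like an eigenvalue of a regular one. The difference is that the rows $U^*E$ first choose the eigenvector to which the row $u^*E$ is applied. For uniform perturbations and $\lambda\in\F$, that choice is uniform and independent of $u^*E$, and this accounts for the whole distribution.

For real perturbations of a non-real eigenvalue, the map~\eqref{eq:symmetry} with complex $Q$ does not preserve the space of perturbations. Comparing real and complex weak condition numbers in that setting, a question raised in \cite[Remark 2.6]{KS}, calls for a different argument.

\appendix
\section{Interchanging the limit and the expectation}\label{app}
This appendix is not used above. If the expectation is taken before the limit in $\epsilon$, then the values of $f$ that we left unspecified matter. We make the natural choice: $f$ returns a root of the determinant nearest to $\lambda$ if there is one within distance $1$, and returns $\lambda+1$ otherwise. Put $\Delta_\epsilon=|f(P+\epsilon E)-\lambda|\le1$.

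\begin{proposition}
For this $f$, and under the assumptions of Theorem~\ref{thm:law}, $\Expect[\Delta_\epsilon/\epsilon]\to\Expect[\sigma_E]$ as $\epsilon\to0^+$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:first}, $\Delta_\epsilon/\epsilon\to\sigma_E$ almost surely. If $\F=\R$ and $k\ge1$, then $\Expect[\sigma_E]=\infty$ and Fatou's lemma gives the claim. In the other cases we use dominated convergence.

For $\epsilon>0$, the polynomial $p(\cdot,\epsilon)$ has degree at most $nd$ and no root at distance less than $\Delta_\epsilon$ from $\lambda$. Its logarithmic derivative gives $\Delta_\epsilon|\partial_xp(\lambda,\epsilon)|\le nd\,|p(\lambda,\epsilon)|$, an inequality that is trivial when $\Delta_\epsilon=0$. Since $p$ is also a polynomial in the coefficients of $E$, we have $p(\lambda,\epsilon)=O(\epsilon)$ and $\partial_xp(\lambda,\epsilon)=\partial_xp(\lambda,0)+O(\epsilon)$, uniformly on the sphere. By~\eqref{eq:p}, there is therefore a constant $M$ such that
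\[
\Delta_\epsilon/\epsilon\le M/|\det A|\qquad(0<\epsilon\le1),\qquad\text{where }A=U^*E(\lambda)V/\omega .
\]
If $k=0$, this bound is constant. If $\F=\C$ and $k\geq1$, the entries of $A$ are $k^2<N$ orthonormal coordinates of $E$, so $A$ has a bounded density supported in the unit ball. Now $|\det A|$ is the product of the distances from each row to the span of the preceding rows. A proper complex subspace has real codimension at least two, so the reciprocal of the distance to it has a uniformly bounded integral over the unit ball of $\C^k$. Integrating over the rows from last to first gives $\Expect[1/|\det A|]<\infty$.
\end{proof}

\end{document}
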